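# From Signs to Spikes: A Short Proof of the One-Step Adam Norm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A single step of full-batch Adam (`FB-Adam`) can create a spike in the weight spectrum of a two-layer neural network (NN). Kothapalli et al. (2025) explain this by a theorem: at width $h$ and input dimension $d$, the spectral and Frobenius norms of the first update both have order $\sqrt{hd}$. Their argument combines a rank-one approximation of the gradient, an entrywise comparison of signs, a measure-theoretic non-vanishing result and a sign-rank inequality. We give a proof that needs none of these. It rests on the convexity of the $\ell_1$ norm, a second-moment computation and two textbook Gaussian tail bounds. The constants are independent of $h$, the bounds hold almost surely, and only one derivative of the activation is used. We also show that the sign comparison in the original argument is false in its own setting, so the new proof closes a gap as well.

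## 1 Introduction

The empirical spectral density (ESD) of a weight matrix often develops an outlier during training, and later a heavy tail (Martin & Mahoney, 2021). In two-layer NNs, the outlier can already appear after one large step of gradient descent (Ba et al., 2022). Kothapalli et al. (2025) identified the corresponding learning rate for `FB-Adam`. Its first update is a multiple of $\operatorname{sign}(G_0)$, where $G_0\in\mathbb R^{h\times d}$ is the initial gradient. Their Theorem 4.1 states that both norms of this matrix are $\Theta(\sqrt{hd})$ when $h$ is large and fixed and the sample size is proportional to $d$.

**Towards constants that do not depend on the width.** Every $h\times d$ matrix with entries $\pm1$ has spectral norm at least $\sqrt d$. If the constants could depend on $h$, even a matrix of independent random signs, which has no spike, would satisfy the conclusion. The content of the theorem, and the source of the learning rate $1/\sqrt h$, is a lower bound $c\sqrt{hd}$ with $c$ independent of $h$. This is the form we prove.

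**Intuition.** Approximating $G_0$ and then taking signs is delicate, because the sign is discontinuous. However, the sign is a subgradient of the entrywise $\ell_1$ norm. For any matrix $M$ and vectors $t,z$,

$$t^\top \operatorname{sign}(M+tz^\top)\,z\;\ge\;\|M+tz^\top\|_1-\|M\|_1 .$$

It therefore suffices to find a rank-one term that accounts for a constant fraction of the $\ell_1$ norm. The remainder $M$ does not have to be small. The teacher and the student see only $h+1$ directions of each input, and the unseen directions supply such a term, with $z$ Gaussian and independent of $M$.

This paper makes two contributions:

- We prove the theorem from two short lemmas, with an explicit threshold for "large $h$" (Theorem 4.1, Appendix A).
- We show that $\operatorname{sign}(G_0)$ is not of rank one, contrary to a step of the original argument (Appendix B). The proof of the theorem does not use this.

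## 2 Related Work

**One-step updates.** Ba et al. (2022, Section 3.1) approximate the first gradient in operator norm by a rank-one matrix $A$, under mean-field initialization and with width proportional to $d$. The closest work to ours is Kothapalli et al. (2025), to whom the model, the theorem and its corollary are due. They invoke this approximation, infer $\operatorname{sign}(G_0)=\operatorname{sign}(A)$ in their Lemma B.5, prove that $A$ has no zero entry, and conclude with Forster's sign-rank bound. The inference uses a tolerance defined by the smallest entry of $A$, which itself shrinks as the sample size grows. Liu (2026a, Lemma 1) assumes a dominant rank-one component of the gradient and takes its transfer to the signs as the starting point. Liu (2026b) studies later Adam steps within an assumed Gaussian state-evolution model. We know of no other proof of the theorem.

**Signs of Gaussian variables.** The correlation between a Gaussian signal and its sign is classical (Bussgang, 1952) and underlies one-bit compressed sensing (Plan & Vershynin, 2013). Feldman (2023) and Guionnet et al. (2023) obtain precise spectral results for entrywise functions of a spike plus noise with independent entries. We need only a lower bound, but our remainder has dependent entries. To separate the spike from it, we use the Gaussian conditioning technique familiar from Bayati & Montanari (2011) and Bolthausen (2014). The subgradient inequality and the leave-one-out step below are also standard. Our contribution is to combine these tools for this problem.

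## 3 Preliminaries and Setup

**Notation.** We write $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. Further, $\langle B,C\rangle=\operatorname{tr}(B^\top C)$ and $s_+=\max(s,0)$. The sign acts entrywise, with $\operatorname{sign}(0)=0$, and $g$ denotes a scalar $\mathcal N(0,1)$ variable. The statement $Y_d=\Theta_{d,\mathbb P}(m_d)$ means that, almost surely, $Y_d/m_d$ lies between two positive constants for all large $d$.

**Dataset.** The matrix $X\in\mathbb R^{n\times d}$ has independent rows $x_i\sim\mathcal N(0,I_d)$. A single-index teacher with a deterministic unit direction $\beta^*$ produces the labels

$$y_i=F^*(x_i)+\xi_i,\qquad F^*(x)=\sigma_*(\beta^{*\top}x).$$

The noise variables $\xi_i\sim\mathcal N(0,\rho_e^2)$ are independent of each other and of $X$, and $\rho_e\ge0$ is fixed.

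**Learning.** The weights $W_0\in\mathbb R^{h\times d}$ and $a\in\mathbb R^h$ have i.i.d. $\mathcal N(0,1)$ entries, independent of the data. Let $w_1,\dots,w_h$ be the rows of $W_0/\sqrt d$. At initialization the student is

$$f(x)=\frac1{\sqrt h}\sum_{j=1}^h a_j\,\sigma(w_j^\top x).$$

### 3.1 Training Procedure

Training first updates the hidden layer with $a$ frozen, and then refits $a$. Only the first step of the first stage matters here. Put $r_i=y_i-f(x_i)$ and $D_{ij}=\sigma'(w_j^\top x_i)$. The gradient of the loss $\frac1{2n}\sum_i r_i^2$ with respect to $W_0$ is

$$G_0=-\frac{1}{n\sqrt{hd}}\operatorname{diag}(a)\,D^\top\operatorname{diag}(r)\,X. \tag{1}$$

As in Kothapalli et al. (2025), Adam has decay factors $\beta_1,\beta_2\in[0,1)$, zero initial moments and stabilizer $\epsilon=0$. Its first step is then

$$W_1=W_0-\eta\widetilde G_0,\qquad \widetilde G_0=\gamma\operatorname{sign}(G_0),\qquad \gamma=\frac{1-\beta_1}{\sqrt{1-\beta_2}}. \tag{2}$$

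## 4 Norm Bounds after One `FB-Adam` Step

**Theorem 4.1.** *Let $d\to\infty$ with $1/\psi\le n/d\le\psi$ for a constant $\psi$. Suppose that $F^*$ and $\sigma$ are $\lambda$-Lipschitz, that $\|F^*\|_{L^2}=\Theta_d(1)$, and that $\mathbb E\,\sigma(g)=0$ and $\mu:=\mathbb E[g\sigma(g)]\ne0$. There is $c>0$, depending only on $\psi$ and $\lambda/|\mu|$, such that for every fixed $h\ge(16\lambda/\mu)^2$, with probability $1-O(d^{-2})$,*

$$c\,\gamma\sqrt{hd}\;\le\;\|\widetilde G_0\|_2\;\le\;\|\widetilde G_0\|_F\;\le\;\gamma\sqrt{hd}. \tag{3}$$

*In particular, $\|\widetilde G_0\|_2=\Theta_{d,\mathbb P}(\sqrt{hd})$ and $\|\widetilde G_0\|_F=\Theta_{d,\mathbb P}(\sqrt{hd})$, with constants independent of $h$.*

The complete proof is in Appendix A. Only the first inequality in (3) needs work, and it gives the lower bound for both norms at once. After rescaling its rows, we write the gradient exactly as $M+tz^\top$. Lemma A.3 shows that the signs retain the rank-one term whenever $\|t\|_1$ has order $h$. Lemma A.4 derives this condition from $\mu\neq0$.

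For fixed $h$ we have $W_0W_0^\top/d\to I_h$, so $\|W_0\|_2\sim\sqrt d$ and $\|W_0\|_F\sim\sqrt{hd}$. The learning rates of Kothapalli et al. (2025) now follow from (2) and (3).

**Corollary 4.2.** *In the setting of Theorem 4.1, with constants independent of $h$,*

$$\eta=\Theta(1)\implies\|W_1-W_0\|_F\asymp\|W_0\|_F,\qquad \eta=\Theta(1/\sqrt h)\implies\|W_1-W_0\|_2\asymp\|W_0\|_2 .$$

**Remark.** The proof uses only two properties of $a$: its entries are nonzero, and it is independent of $W_0$ and the data. It therefore also covers the mean-field initialization, which has the same preactivations and rescales $a$ by $1/\sqrt h$.

## 5 Conclusion

The first `FB-Adam` update has a singular value of the largest possible order, although it need not have rank one. A Gaussian rank-one component carries a constant share of the $\ell_1$ norm of the row-rescaled gradient, and convexity passes that component to the sign matrix. No approximation of the gradient is required.

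## Appendix A: Proof of Theorem 4.1

We first record the hypotheses and the consequences of them that we use.

**Assumption A.1 (Activation).** The function $\sigma$ is $\lambda$-Lipschitz, $\mathbb E\,\sigma(g)=0$, and $\mu=\mathbb E[g\sigma(g)]\neq0$.

**Discussion.** The original statement also bounds $\sigma''$ and $\sigma'''$, which we do not need. We fix a version of $\sigma'$ with $|\sigma'|\le\lambda$ everywhere. Replacing $(\sigma,a)$ by $(-\sigma,-a)$ changes neither $G_0$ nor the law of $a$, so we may assume $\mu>0$. Integration by parts gives $\mathbb E\,\sigma'(g)=\mu$, hence $\mu\le\lambda$. Cauchy–Schwarz gives $\mathbb E\,\sigma(g)^2\ge\mu^2$.

**Assumption A.2 (Teacher).** The single-index teacher $F^*$ is $\lambda$-Lipschitz, and $\|F^*\|_{L^2}=\Theta_d(1)$.

**Discussion.** The link $\sigma_*$ may vary with $d$. It is $\lambda$-Lipschitz and $|\sigma_*(0)|\le\|F^*\|_{L^2}+\lambda$, so it grows at most linearly, uniformly in $d$.

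We cite two standard tail bounds, valid for all $s>0$.

- **(G1)** If $Z\sim\mathcal N(0,I_d)$ and $\Phi$ is $L$-Lipschitz, then $\mathbb P(\Phi(Z)<\mathbb E\Phi(Z)-s)\le e^{-s^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6).
- **(G2)** An $n\times d$ standard Gaussian matrix satisfies $\mathbb P(\|X\|_2>\sqrt n+\sqrt d+s)\le e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

### A.1 Signs Retain a Gaussian Rank-One Term

**Lemma A.3.** *Let $h\ge1$, $\delta\in(0,1]$, $n\le\psi d$ and $K=2+\sqrt\psi$. Let $Q$ be a deterministic orthogonal projection on $\mathbb R^d$ of rank at least $d/2$. Suppose that a unit vector $v\in\mathbb R^n$ and a matrix $U\in\mathbb R^{n\times h}$ with columns of length at most $1$ are functions of $X(I-Q)$. Put*

$$t=U^\top v,\qquad z=QX^\top v .$$

*There is $c_0=c_0(\delta,\psi)>0$ such that, with probability at least $1-2e^{-c_0^2d/2}$, we have $\|z\|_2\le K\sqrt d$ and*

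$$\|t\|_1\ge\delta h\quad\implies\quad t^\top\operatorname{sign}(U^\top X)\,z\ge c_0\,hd .$$

**Proof of Lemma A.3.** Define

$$X'=X-vz^\top=X(I-Q)+(I-vv^\top)XQ,\qquad M=U^\top X',$$

so that $U^\top X=M+tz^\top$. The matrix $XQ$ is independent of $X(I-Q)$. Given $X(I-Q)$, the vector $v$ is fixed, and $v^\top XQ$ and $(I-vv^\top)XQ$ are jointly Gaussian and uncorrelated. Moreover, $X'(I-Q)=X(I-Q)$. Hence, conditionally on $X'$, both $M$ and $t$ are fixed and $z\sim\mathcal N(0,Q)$.

By (G2), $\|X\|_2\le K\sqrt d$ except with probability at most $e^{-d/2}$. This bound implies $\|z\|_2\le K\sqrt d$ and $\|X'\|_2\le2K\sqrt d$. It thus suffices to condition on any $X'$ with $\|X'\|_2\le 2K\sqrt d$ and $\|t\|_1\ge\delta h$, and to bound the probability of failure over $z$. Each row of $M$ then has length at most $2K\sqrt d$, so $\|M\|_1\le2Khd$.

Let $S=\operatorname{sign}(M+tz^\top)$. Since its entries lie in $[-1,1]$,

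$$t^\top Sz=\langle S,M+tz^\top\rangle-\langle S,M\rangle\;\ge\;\|M+tz^\top\|_1-\|M\|_1=:\Phi(z). \tag{4}$$

For real $m,s$ we have $\tfrac12(|m+s|+|m-s|)-|m|=(|s|-|m|)_+$. The coordinate $z_k$ has the symmetric law of $\sqrt{Q_{kk}}\,g$, and $\sum_k\sqrt{Q_{kk}}\ge\operatorname{tr}Q\ge d/2$. A sum of positive parts is at least the positive part of the sum, so

$$\mathbb E\,\Phi(z)=\mathbb E\sum_{j,k}\Big(|t_j|\sqrt{Q_{kk}}\,|g|-|M_{jk}|\Big)_+\;\ge\;hd\;\mathbb E\Big(\frac{\delta|g|}{2}-2K\Big)_+=:2c_0\,hd .$$

Here $c_0\le1$, and $c_0>0$ because $g$ is unbounded.

Finally, $|t_j|\le1$ for each $j$, so $\Phi$ is $h\sqrt d$-Lipschitz. Applying (G1) to $Z\mapsto\Phi(QZ)$ gives $\mathbb P(\Phi(z)<c_0hd)\le e^{-c_0^2d/2}$. Together with (4), this proves the lemma. ∎

### A.2 The Residual-Weighted Slope Is Positive

Let $b_i=\frac1h\sum_jD_{ij}$ be the average slope of the neurons at the $i$-th sample.

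**Lemma A.4.** *In the setting of Theorem 4.1 with $\mu>0$, with probability $1-O(d^{-2})$,*

$$\sum_{i=1}^n r_i^2\,b_i>\frac\mu2\sum_{i=1}^n r_i^2 .$$

**Proof of Lemma A.4.** Given $W_0$, the vectors $(\beta^{*\top}x_i,w_1^\top x_i,\dots,w_h^\top x_i)$ are i.i.d. copies of $\zeta=(\zeta_0,\dots,\zeta_h)\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is the Gram matrix of $\beta^*,w_1,\dots,w_h$. With an independent $\xi\sim\mathcal N(0,\rho_e^2)$, set

$$\phi=\big(\sigma_*(\zeta_0)+\xi,\ \sigma(\zeta_1),\dots,\sigma(\zeta_h)\big),\qquad b=\frac1h\sum_{j=1}^h\sigma'(\zeta_j),\qquad H(\Gamma)=\mathbb E\big[(b-\tfrac\mu2)\,\phi\phi^\top\big].$$

Let $\widehat H$ be the average of $(b-\frac\mu2)\phi\phi^\top$ over the $n$ samples. For $\alpha=(1,-a/\sqrt h)$ we have $\alpha^\top\widehat H\alpha=\frac1n\sum_ir_i^2(b_i-\frac\mu2)$. It therefore suffices to show that $\widehat H$ is positive definite.

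*The case $\Gamma=I$.* For any $\alpha\in\mathbb R^{h+1}$, put $T_j=\alpha_j\phi_j$ and $R=\sum_{j=0}^hT_j$. The $T_j$ are independent and all but $T_0$ are centered, so $\|R\|_{L^2}^2=\sum_j\|T_j\|_{L^2}^2$. For $j\ge1$, the variable $\sigma'(\zeta_j)-\mu$ is centered, bounded by $2\lambda$, and independent of $R-T_j$. Thus

$$\big|\mathbb E[R^2(\sigma'(\zeta_j)-\mu)]\big|=\big|\mathbb E[(R^2-(R-T_j)^2)(\sigma'(\zeta_j)-\mu)]\big|\le4\lambda\|T_j\|_{L^2}\|R\|_{L^2},$$

by Cauchy–Schwarz and $\|R-T_j\|_{L^2}\le\|R\|_{L^2}$. Averaging over $j$ and using $\sum_{j\ge1}\|T_j\|_{L^2}\le\sqrt h\,\|R\|_{L^2}$ gives

$$\big|\mathbb E[R^2(b-\mu)]\big|\le\frac{4\lambda}{\sqrt h}\,\mathbb ER^2\le\frac\mu4\,\mathbb ER^2 .$$

Consequently,

$$\alpha^\top H(I)\alpha\ge\frac\mu4\,\mathbb ER^2\ge\frac\mu4\min\big(\|F^*\|_{L^2}^2,\mu^2\big)\|\alpha\|_2^2 .$$

So $H(I)\succeq\kappa I$ for some $\kappa>0$ independent of $d$.

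*Passing to the sample.* The dimension $h+1$ is fixed, and the entries of $(b-\frac\mu2)\phi\phi^\top$ are bounded by $C(1+\|\zeta\|_2^2+\xi^2)$ uniformly in $d$. Dominated convergence for the density of $\mathcal N(0,\Gamma)$ therefore gives $\tau\in(0,\frac12)$, independent of $d$, such that $\|\Gamma-I\|_2\le\tau$ implies $\|H(\Gamma)-H(I)\|_2\le\kappa/3$.

By Markov's inequality for the fourth power, an average of $m$ i.i.d. variables with bounded fourth moments deviates from its mean by a fixed amount with probability $O(m^{-2})$. Each $w_j^\top w_l$ is such an average with $m=d$, and $\beta^{*\top}w_j\sim\mathcal N(0,1/d)$. Hence $\|\Gamma-I\|_2\le\tau$ with probability $1-O(d^{-2})$. Given such a $W_0$, the same bound applied to each entry yields $\|\widehat H-H(\Gamma)\|_2\le\kappa/3$ with probability $1-O(n^{-2})$. On these events $\widehat H\succeq(\kappa/3)I$. ∎

### A.3 Norms of the Update

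**Proof of Theorem 4.1.** The last two inequalities in (3) hold for every matrix with entries in $[-\gamma,\gamma]$.

For the first, let $Q$ be the projection onto the orthogonal complement of $\beta^*,w_1,\dots,w_h$. Its rank is at least $d-h-1\ge d/2$ for large $d$. Put

$$v=\frac r{\|r\|_2},\qquad U=\frac1\lambda\operatorname{diag}(v)\,D,\qquad\delta=\frac{\mu}{2\lambda},$$

taking $v$ to be a fixed unit vector if $r=0$. The columns of $U$ have length at most $1$. Given $W_0$, $a$ and the label noise, $Q$ is fixed and $v,U$ depend only on $X(I-Q)$. Thus Lemma A.3 applies conditionally, and its probability bound holds unconditionally by averaging.

With probability $1-O(d^{-2})$, the conclusions of both lemmas hold and no $a_j$ is zero. Lemma A.4 then gives $r\neq0$ and

$$\|t\|_1\ge\sum_jt_j=\frac h\lambda\sum_iv_i^2b_i\ge\delta h .$$

By (1), $\operatorname{sign}(G_0)=-\operatorname{diag}(\operatorname{sign}a)\operatorname{sign}(U^\top X)$, and changing the signs of rows preserves the operator norm. Since $\|t\|_2\le\sqrt h$, Lemma A.3 yields

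$$\|\operatorname{sign}(G_0)\|_2\;\ge\;\frac{t^\top\operatorname{sign}(U^\top X)\,z}{\|t\|_2\,\|z\|_2}\;\ge\;\frac{c_0\,hd}{\sqrt h\cdot K\sqrt d}=\frac{c_0}{K}\sqrt{hd}.$$

This is (3) with $c=c_0/K$, which depends only on $\psi$ and $\lambda/\mu$. The failure probabilities are summable in $d$, so the Borel–Cantelli lemma gives the almost sure statement. ∎

## Appendix B: A Note on the Rank of the Update

The sign of a rank-one matrix has rank one. The next result therefore shows that the identity $\operatorname{sign}(G_0)=\operatorname{sign}(A)$ in Lemma B.5 of Kothapalli et al. (2025) fails for the activations used in that paper. It also shows that one cannot take $c=1$ in (3).

**Proposition B.1.** *Let $\sigma=\tanh$, $\sigma_*=\operatorname{softplus}$, $\rho_e>0$ and $n\asymp d$, and fix $h\ge2$. Then $\operatorname{sign}(G_0)$ has rank at least two with probability tending to one.*

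**Proof of Proposition B.1.** It suffices to argue conditionally on $a$, whose entries are almost surely nonzero. For $j=1,2$, let $u_j=(r_iD_{ij})_{i\le n}$. As in the last step of Lemma A.4, the Gram matrix of $u_1/\sqrt n$ and $u_2/\sqrt n$ converges in probability. Its limit is the $L^2$ Gram matrix of $R\sigma'(\zeta_1)$ and $R\sigma'(\zeta_2)$, with $\Gamma=I$ and $\alpha=(1,-a/\sqrt h)$. This limit is nonsingular, because $R\ne0$ almost surely and $\sigma'(\zeta_1),\sigma'(\zeta_2)$ are independent and nonconstant.

Hence, for some $\delta\in(0,1]$, the unit vectors $\hat u_j=u_j/\|u_j\|_2$ satisfy $\|\hat u_1\pm\hat u_2\|_2\ge2\delta$ with probability tending to one. Let $v_\pm$ be the normalization of $\hat u_1\pm\hat u_2$, replacing any undefined normalization by a fixed unit vector. On this event,

$$\hat u_1^\top v_\pm=\pm\,\hat u_2^\top v_\pm=\tfrac12\|\hat u_1\pm\hat u_2\|_2\ge\delta .$$

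Take $Q$ as in Section A.3, and apply Lemma A.3 to the four choices of the one-column matrix $U=\hat u_j$ and the vector $v=v_\pm$. Write $s_j=\operatorname{sign}(X^\top\hat u_j)$ and $z_\pm=QX^\top v_\pm$. With probability tending to one,

$$s_1^\top z_+>0,\qquad s_1^\top z_->0,\qquad s_2^\top z_+>0,\qquad s_2^\top z_-<0 .$$

So $s_1$ and $s_2$ are linearly independent. Up to sign, they are the first two rows of $\operatorname{sign}(G_0)$. ∎

## Appendix C: Limitations and Future Work

**The constant.** Our $c$ is explicit but very small, and we have not tried to optimize it. The implied constant in the failure probability $O(d^{-2})$ may depend on $h$ and on the other model parameters.

**Growing width.** Like the original statement, Theorem 4.1 keeps $h$ fixed as $d\to\infty$. Lemma A.3 holds for every $h$, but our choice of $Q$ needs $h+1\le d/2$, and the last step of Lemma A.4 uses that $h$ is fixed. The limit in which $h$ grows proportionally to $d$ would need a further argument.
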